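\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\esc}{\mathrm{esc}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Memoryless averaging in the presence of many sparse cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaging on a network of $n$ nodes in which pairs meet at the ticks of independent Poisson clocks, each node at total rate at most $1$. Non-convex updates are known to cross one sparse cut quickly if a counter keeps them apart. We ask what they can do with no counter, shared clock or other memory, when each pair draws its linear update from a fixed distribution chosen in advance from the rates. We measure time by the accumulated expected absolute error. We show that a network has a memoryless rule that averages in time $n^{o(1)}$ if and only if its {\it resilience}, a combinatorial measure of tolerance to node deletions, is $n^{-o(1)}$. This allows the conductance $\Phi$ to be polynomially small. On every vertex-transitive network, some memoryless rule averages in time $T_{rum}^2n^{o(1)}$, where $T_{rum}$ is the rumor spreading time, and for this measure of time the exponent $2$ is optimal. By contrast, every memoryless rule whose mean square error stays bounded needs time $\Omega(\Phi^{-1/2})$ to reduce the variance with good probability.
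\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph on $n\ge16$ nodes. Each edge $e$ carries an independent Poisson clock of rate $r_e>0$, and the rates at each node add up to at most $1$. Node $u$ holds one real number $X_u(t)$. When the edge $e=uv$ ticks, its endpoints perform the update
\begin{equation}\label{update}
(X_u,X_v)\ \leftarrow\ \big(X_u+\alpha(X_v-X_u),\ X_v-\alpha(X_v-X_u)\big).
\end{equation}
We call $\alpha$ the {\it gain}. The update is convex if $\alpha\in[0,1]$. It preserves the sum of the values and fixes constant vectors, so unless we say otherwise the initial vector $x=X(0)$ has sum zero and the goal is $X(t)\to0$.

The speed of convex gossip is governed by the spectral gap of the rates \cite{boyd,al}, so it is slow whenever there is a sparse cut. Momentum methods \cite{mgs,even} keep a second number at each node, and their guarantees improve the relaxation time by at most a square root. Sums can be estimated in about the time a rumor takes to spread, by storing and comparing lists of random variables \cite{ms}.

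The closest earlier work is that of Narayanan. In \cite{cut} he showed that a single edge with a gain of order $n$ removes the effect of one sparse cut between two well connected graphs. Such an update creates two very large values. The edge therefore counts its ticks and waits until these have been absorbed. His hierarchical algorithm \cite{geo} waits by switching nodes on and off, and that paper asks whether such control can be removed. The random step sizes of Altschuler and Parrilo \cite{ap} need no memory, but all coordinates share one step size, and the speed-up is a square root.

We determine, at the resolution of factors $n^{o(1)}$, which networks admit fast non-convex averaging with no control at all. The difficulty is that large updates now overlap and amplify one another.

\begin{defn}
The averaging time $T_{av}$ is, as in \cite{cut}, the infimum of those $t$ such that for all $x$
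$$\p\big[\exists\, T>t,\ \|X(T)\|_2>\|x\|_2/e\big]<1/e .$$
The absolute averaging time is
$$T_{abs}=\sup_{x\ne0}\ \frac1{\|x\|_1}\int_0^\infty \E\|X(t)\|_1\,dt .$$
\end{defn}

\begin{notation}
For edge weights $w$, let $w(\partial A)$ be the total weight of the edges leaving $A$. The conductance is $\Phi=\min_{0<|A|\le n/2}r(\partial A)/|A|$.

Let $Z\subseteq V$ be a possibly empty set of deleted nodes. A family of {\it islands} is a nonempty family of disjoint nonempty sets $A_i\subseteq V\setminus Z$, each of size at most $3n/4$. The escape rate $\esc(A_i)$ is the total rate of the edges from $A_i$ to $V\setminus(A_i\cup Z)$. The {\it resilience} of the network is
$$\psi=\min_{Z,\{A_i\}}\ \frac{|Z|+\sum_i|A_i|\,\esc(A_i)}{\sum_i|A_i|}.$$
\end{notation}

Thus $\psi$ is small when deleting a few nodes strands many others on islands that rarely hear from the outside. The definition resembles Chv\'atal's toughness \cite{chv}. Connectivity gives $\psi>0$, and a singleton island gives $\psi\le1$. Conductance asks for an escape rate proportional to the size of an island. Resilience asks only for a constant escape rate. For instance, two equal cliques with rate $1/n$ on each edge, joined by a perfect matching with the same rates, have $\Phi=\Theta(1/n)$ and $\psi=\Theta(1)$.

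\begin{defn}
A rule is {\it memoryless} if at each tick of $e$ the gain is drawn afresh from a bounded distribution that depends only on $e$. It has {\it fixed gains} if each of these distributions is a point mass.
\end{defn}

Below, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

\begin{theorem}\label{t:lower}
For every network and every memoryless rule:
\begin{enumerate}
\item[(a)] if $\sup_t\E\|X(t)\|_2^2<\infty$ for all $x$, then $T_{av}\ge 1/(32\sqrt\Phi)$;
\item[(b)] $T_{abs}\ge c/(\psi\log(2/\psi))$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:upper}
On every network, the rule $\A$ defined below has fixed gains, converges almost surely, and satisfies
$$\max(T_{av},T_{abs})\le\exp\left(C\sqrt{\log\frac n\psi\,\cdot\,\log\frac{\log n}\psi}\right).$$
\end{theorem}

Together these give the characterization: {\it a sequence of networks has memoryless rules with $T_{abs}\le n^{o(1)}$ if and only if $\psi=n^{-o(1)}$.} If $\psi=n^{-o(1)}$ and $\Phi$ is polynomially small, Theorem~\ref{t:lower}(a) shows that for large $n$ the mean square error of $\A$ is unbounded. So the usual second moment analysis cannot detect the speed-up.

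On symmetric networks we can compare directly with the speed of information. A network is {\it vertex-transitive} if the permutations of $V$ that preserve the rates act transitively. Start a rumor at one node and let it cross each edge whenever that edge ticks. Let $T_{rum}$ be the median time until all nodes know it.

\begin{theorem}\label{t:trans}
Every vertex-transitive network has a rule with fixed gains such that
$$\max(T_{av},T_{abs})\le T_{rum}^2\exp\big(C\sqrt{\log n\,\log\log n}\big).$$
\end{theorem}

As an example of Theorem~\ref{t:upper}, take spatial gossip \cite{kkd} on a cube in $\Z^d$, with rates proportional to $\|u-v\|_1^{-s}$ and $d<s\le2d$. Memoryless convex rules need time $n^{\Omega(1)}$, while $\A$ needs $\exp(O(\sqrt{\log n\log\log n}))$. Section~\ref{s:ex} verifies this. It also shows that the bound of Theorem~\ref{t:upper} cannot be replaced by a polynomial in $\psi^{-1}\log n$, and that the exponent $2$ in Theorem~\ref{t:trans} is optimal for $T_{abs}$.

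Our gains are chosen from the whole rate matrix. We do not study the cost of computing them, and we assume exact arithmetic. Theorem~\ref{t:lower}(b) concerns $T_{abs}$ only. We do not claim that resilience is necessary for $T_{av}$ to be small.

The proofs use several known tools. We control a moment of order slightly above $1$, as in the von Bahr--Esseen inequality \cite{vbe} and in work on directed polymers with heavy tails \cite{viv}. The choice of weights by duality and rounding follows work on fastest mixing chains and vertex expansion \cite{oz,klt}. The heat kernel bound uses the spectral profile argument \cite{gmt}, and the entropy estimate (\ref{entropy}) is of the kind used in \cite{bdky}.

\subsubsection*{Algorithm $\A$}

Let $J$ be the least integer with $2^J\ge n/2$, and let $\gamma=c\psi/\log n$. For $0\le j\le J$, Lemma~\ref{l:weights} below provides weights $0\le w^{(j)}_e\le2^jr_e$, adding up to at most $1$ at each node, such that $w^{(j)}(\partial A)\ge\gamma|A|$ whenever $|A|\le\min(2^j,n/2)$. Put
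$$\Lambda=\log\frac{\log n}{\psi},\qquad \eta=\sqrt{\frac{\Lambda}{\log(n/\psi)}},\qquad B=\left(\frac{C_0\log^4n}{\gamma^2}\right)^{1/\eta},$$
where $C_0$ is a large absolute constant. Note that $\Lambda\ge1$ and $1/\log n\le\eta\le1$.
\begin{itemize}
\item At every tick of every edge $e$, perform (\ref{update}) with the gain
$$\alpha_e=\frac1{B\,r_e}\sum_{j=0}^J2^{-j\eta}\,w^{(j)}_e .$$
\end{itemize}
Layer $j$ empties sets of size $2^j$. The factor $2^{-j\eta}$ makes each layer slightly slower than the one below it, so that a large value is usually spread out before another large gain reads it. This replaces the counter.

\section{Limitations of memoryless rules}

For $e=uv$ let $b_e=\one_u-\one_v$. A tick of $e$ multiplies $X$ by the symmetric matrix $M_e=I-\alpha_eb_eb_e^T$. Let $w_e=r_e\E\alpha_e$ and
$$L=\sum_ew_eb_eb_e^T,\qquad P_t=e^{-tL},$$
so that $\E X(t)=P_tx$.

\subsubsection*{Proof of Theorem~\ref{t:lower}(a)}

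The operator $\mathcal M(Q)=\sum_er_e\E[M_eQM_e-Q]$ on symmetric matrices is self-adjoint for the trace inner product, and $\E[X(t)X(t)^T]=e^{t\mathcal M}(xx^T)$. By hypothesis, and because constants are fixed, this is bounded in $t$ for every $x\in\R^V$. The matrices $xx^T$ span the symmetric matrices, so $\mathcal M$ is negative semidefinite. Testing on $\one_u\one_u^T$ gives $\sum_vr_{uv}\E[(1-\alpha_{uv})^2-1]\le0$. Hence $S=\sum_vr_{uv}\E\alpha_{uv}^2$ satisfies $S\le2\sum_vr_{uv}\E\alpha_{uv}\le2\sqrt S$, and $S\le4$.

Let $A$ attain $\Phi$, and let $x$ be the unit vector proportional to $\one_A-\frac{|A|}n\one$. By Cauchy--Schwarz,
$$x^TLx\le\frac2{|A|}\sum_{e\in\partial A}r_e\E|\alpha_e|\le\frac2{|A|}\sqrt{\Phi|A|\cdot4|A|}=4\sqrt\Phi .$$
The variable $Y=x\cdot X(t)$ has $\E Y=x^TP_tx\ge1-4t\sqrt\Phi$. Also $\E Y^2\le1$, since $\mathcal M$ is negative semidefinite. So $\E(1-Y)^2\le8t\sqrt\Phi$. If $t>T_{av}$, then $Y\le1/e$ with probability at least $1-1/e$, and therefore $8t\sqrt\Phi\ge(1-1/e)^3>1/4$.\done

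\subsubsection*{Proof of Theorem~\ref{t:lower}(b)}

Assume $T=T_{abs}$ is finite. We first bound the gains at a single node.

\begin{lemma}\label{l:node}
Every edge satisfies $r_e\E|1-\alpha_e|\le3/2$. Every node $z$ satisfies
$$\sum_vr_{zv}\E|\alpha_{zv}|\le W:=11+5\log(1+2T).$$
\end{lemma}

\pf Start from $b_e$. With probability at least $e^{-2(1-r_e)t}$, no other edge meeting $e$ ticks by time $t$. On this event $X(t)=b_e\prod(1-2\alpha)$, where the product runs over the ticks of $e$. Hence
$$\E\|X(t)\|_1\ge2\exp\big(t(r_e\E|1-2\alpha_e|-2)\big).$$
Since $T<\infty$, we get $r_e\E|1-2\alpha_e|<2$. So $a_e:=r_e\E|1-\alpha_e|\le3/2$.

Now start from $\one_z$. For a set $S$ of neighbors of $z$, consider the event that by time $t$ each edge $zv$ with $v\in S$ has ticked exactly once, and no other edge meeting $S\cup\{z\}$ has ticked. These events are disjoint. The event for $S$ has probability at least $e^{-(|S|+1)t}\prod_{v\in S}tr_{zv}$, and on it $X_z(t)=\prod_{v\in S}(1-\alpha_{zv})$. For $1\le t\le2$ we have $te^{-t}\ge1/4$, so
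$$\E|X_z(t)|\ge e^{-t}\prod_v(1+te^{-t}a_{zv})\ge\exp\Big(\frac15\sum_va_{zv}-2\Big).$$
On the other hand $\|\one_z-\frac1n\one\|_1\le2$, so $\int_1^2\E|X_z(t)|\,dt\le1+2T$. The lemma follows, as $|\alpha|\le1+|1-\alpha|$.\done

Write $X(t)=\Pi_tx$. The factors of $\Pi_t$ are symmetric, and reversing time on $[0,t]$ preserves the law of the ticks and gains. So $\Pi_t^T$ has the same law as $\Pi_t$. If $x$ has sum zero, it follows that $X_u(t)$ has the law of $x\cdot\Pi_t(\one_u-\frac1n\one)$. Thus
\begin{equation}\label{linf}
\int_0^\infty\E|X_u(t)|\,dt\le2T\|x\|_\infty .
\end{equation}

Take $Z$ and islands attaining $\psi$. For one island $A$, start from $x=\one_A-\frac{|A|}n\one$ and let $m(t)=\sum_{u\in A}X_u(t)$. Then $|A|/4\le m(0)\le|A|$ and $\|x\|_1=2m(0)$. Since $|m(t)|\le\|X(t)\|_1/2$, we have $\int_0^\infty\E|m(t)|\,dt\le Tm(0)$.

Let $F_A$ be the sum of the absolute values of all transfers ever made between $A$ and $Z$. By (\ref{linf}),
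$$\E F_A\le4T\sum_{u\in A,\,z\in Z}r_{uz}\E|\alpha_{uz}| .$$
Until an edge counted in $\esc(A)$ ticks, only these transfers change $m$. So
$$\E|m(t)|\ge m(0)\big(1-t\,\esc(A)\big)-\E F_A .$$
Integrating over $[0,2T]$ gives $m(0)/2\le Tm(0)\,\esc(A)+\E F_A$. We sum over the islands and apply Lemma~\ref{l:node}:
$$\frac18\sum_i|A_i|\le T\sum_i|A_i|\,\esc(A_i)+4TW|Z|\le4TW\psi\sum_i|A_i| .$$
Therefore $TW\ge1/(32\psi)$, which implies the claim.\done

\section{Using non-convex combinations without memory}

In this section the gains are fixed and nonnegative, and the weights $w_e=r_e\alpha_e$ add up to at most $1$ at each node. Then $P_t$ is a symmetric Markov kernel. Let $\gap$ be the least eigenvalue of $L$ on vectors of sum zero, and let
$$h(t)=\max_uP_t(u,u)-1/n .$$
The matrix $P_t-\frac1n\one\one^T$ is positive semidefinite, so its entries are at most $h(t)$ in absolute value. Hence for $x$ of sum zero,
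\begin{equation}\label{basic}
\|P_tx\|_\infty\le h(t)\|x\|_1,\qquad\|P_tx\|_1\le\|x\|_1,\qquad h(t+s)\le h(t)e^{-s\,\gap}.
\end{equation}

\subsection{Stability}

Let $0<\eta\le1$ and $p=1+\eta$.

\begin{lemma}\label{l:moment}
For every $a\in\R^V$,
$$\E|a\cdot X(t)|^p\le|a\cdot P_tx|^p+2\sum_er_e\alpha_e^p\int_0^t|a\cdot P_{t-s}b_e|^p\ \E|b_e\cdot X(s)|^p\,ds .$$
\end{lemma}

\pf Each tick multiplies $\|X\|_2$ by at most a constant, so all moments are bounded on finite time intervals. At a tick of $e$, the process $Y(s)=a\cdot P_{t-s}X(s)$ jumps by $\Delta_e=-\alpha_e(b_e\cdot X(s^-))(a\cdot P_{t-s}b_e)$. Between ticks its derivative is $-\sum_er_e\Delta_e$. With $\phi(y)=|y|^p$, we obtain
$$\frac d{ds}\E\phi(Y)=\sum_er_e\E\big[\phi(Y+\Delta_e)-\phi(Y)-\phi'(Y)\Delta_e\big].$$
Since $|\phi'(y+k)-\phi'(y)|\le2p|k|^\eta$, the bracket is at most $2|\Delta_e|^p$.\done

Fix $\lambda$ with $0<\lambda\le\eta\,\gap/3$. Let $m_e(t)=\|P_{t/2}b_e\|_1\le2$, and define
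$$\zeta^2=\int_0^\infty e^{2\lambda t}h(t)^\eta\,dt,\qquad\zeta_e^2=\int_0^\infty e^{2\lambda t}h(t)^\eta\,m_e(t)^2\,dt .$$
By (\ref{basic}), $\zeta^2\le1/\lambda$.

\begin{lemma}\label{l:stable}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $D\zeta^2\le1/32$, where $D=\max_u\sum_vr_{uv}\alpha_{uv}^p$.
\item[(ii)] The rates and gains are invariant under a transitive group, and
$$\Theta:=\frac1n\sum_er_e\alpha_e^p\zeta_e^2\le\frac1{16}.$$
\end{enumerate}
Then $X(t)\to0$ almost surely, $T_{abs}\le2n^\eta/\lambda$, and $T_{av}\le C\lambda^{-1}\log(n/\lambda)$.
\end{lemma}

\pf Let $\|x\|_1=1$ and $U(t)=\E\|X(t)\|_p^p$. We claim that
\begin{equation}\label{int}
\int_0^\infty e^{2\lambda t}U(t)\,dt\le2\zeta^2 .
\end{equation}
Sum Lemma~\ref{l:moment} over $a=\one_u$. By (\ref{basic}), $\|P_tx\|_p^p\le h(t)^\eta$ and $\|P_tb_e\|_p^p\le2h(t)^\eta m_e(t)$. So
\begin{equation}\label{renew}
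U(t)\le h(t)^\eta+4\sum_er_e\alpha_e^p\int_0^th(t-s)^\eta\,m_e(t-s)\,\E|b_e\cdot X(s)|^p\,ds .
\end{equation}

In case (i), use $m_e\le2$ and $\sum_er_e\alpha_e^p|b_e\cdot X|^p\le2D\|X\|_p^p$. For finite $R$, the integral $I=\int_0^Re^{2\lambda t}U(t)\,dt$ then satisfies $I\le\zeta^2+16D\zeta^2I$. This gives (\ref{int}).

In case (ii), put $k_f=r_f\alpha_f^p\zeta_f$ for each edge $f$. By transitivity, $\sum_fk_f|(P_{t/2}b_f)(u)|$ does not depend on $u$, so it equals $\bar m(t):=\frac1n\sum_fk_fm_f(t)$. Writing $b_f\cdot P_ty=P_{t/2}b_f\cdot P_{t/2}y$, we get for every $y$ of sum zero
\begin{equation}\label{twograd}
\sum_fk_f|b_f\cdot P_ty|^p\le\big(2h(t)\|y\|_1\big)^\eta\,\|P_{t/2}y\|_1\,\bar m(t).
\end{equation}
Cauchy--Schwarz, applied to each term of $\bar m$, gives
$$\int_0^\infty e^{2\lambda t}h^\eta\bar m\,dt\le\zeta\Theta,\qquad\int_0^\infty e^{2\lambda t}h^\eta m_e\bar m\,dt\le\zeta_e\Theta .$$
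Now let $I=\int_0^Re^{2\lambda t}\sum_fk_f\E|b_f\cdot X(t)|^p\,dt$. Apply Lemma~\ref{l:moment} with $a=b_f$, and (\ref{twograd}) with $y=x$ and $y=b_e$. The result is $I\le2\zeta\Theta+8\Theta I$, so $I\le\zeta/4$ for every $R$. Since $\int_0^\infty e^{2\lambda t}h^\eta m_e\,dt\le\zeta\zeta_e$, inequality (\ref{renew}) bounds the left side of (\ref{int}) by $\zeta^2+4\zeta\cdot\zeta/4$. This proves the claim.

We have $\E\|X(s)\|_1\le n^\eta U(s)^{1/p}$. By H\"older's inequality and (\ref{int}),
$$\int_t^\infty\E\|X(s)\|_1\,ds\le n^\eta(2/\lambda)^{1/p}\Big(\int_t^\infty e^{-2\lambda s/\eta}ds\Big)^{\eta/p}\le\frac{2n^\eta}\lambda e^{-\lambda t}.$$
This bounds $T_{abs}$, and shows that $\liminf\|X(s)\|_1=0$ almost surely. Hence $\sup_{s\ge t}\|X(s)\|_1$ is at most the total $\ell_1$ size of the jumps after time $t$. That total has expectation
$$2\int_t^\infty\sum_ew_e\E|b_e\cdot X(s)|\,ds\le\frac{4n^\eta}\lambda e^{-\lambda t}.$$
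The remaining assertions follow from Markov's inequality and $\|x\|_2\ge n^{-1/2}$.\done

\subsection{Choice of the weights}

We use the padded decomposition theorem \cite{bartal}. It states that for every $\Delta>0$, a pseudometric space with at most $n$ points has a random partition into parts of diameter at most $\Delta$ with the following property. For each point, with probability at least $1/2$, its part contains all points within distance $c\Delta/\log n$ of it.

\begin{lemma}\label{l:weights}
For every $k\ge1$ there are weights $0\le w_e\le kr_e$, adding up to at most $1$ at each node, such that $w(\partial A)\ge(c\psi/\log n)|A|$ whenever $|A|\le\min(k,n/2)$.
\end{lemma}

\pf Let $k'=\min(k,n/2)$. Let $\gamma^*$ be the maximum over admissible $w$ of $\min_{0<|A|\le k'}w(\partial A)/|A|$. By the minimax theorem there is a nonnegative measure $\mu$ on these sets $A$, with $\sum_A\mu_A|A|=1$, such that
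$$\gamma^*=\max_w\sum_ew_ed(e),\qquad\text{where }d(u,v)=\sum_A\mu_A|\one_A(u)-\one_A(v)| .$$
By linear programming duality there are $y_u,s_e\ge0$ with
\begin{equation}\label{dual}
d(e)\le y_u+y_v+s_e\quad(e=uv),\qquad\sum_uy_u+k\sum_er_es_e=\gamma^* .
\end{equation}
We round this solution to a set $Z$ and a family of islands.

Let $f(u)=\mu\{A:u\in A\}$, so that $\sum_uf(u)=1$. On the support of $f$, the Jaccard distance
$$d^*(u,v)=\frac{d(u,v)}{\mu\{A:u\in A\text{ or }v\in A\}}$$
is a pseudometric \cite{mst}. Take a padded decomposition of it with $\Delta=1/3$. If $u,v$ lie in the same part, then $\mu\{A:u,v\in A\}\ge\frac23f(u)$. The sum of the left side over all $v$ is at most $k'f(u)$. So every part has size at most $3k'/2\le3n/4$.

For $u$ in the support, let $g(u)$ be the $d$-distance from $u$ to the complement in $V$ of its part. Make every other node a part by itself, with $g(u)=0$. For $u$ in the support, $d(u,v)\ge d^*(u,v)f(u)$ if $v$ is in the support, and $d(u,v)=f(u)$ otherwise. So $\E g(u)\ge cf(u)/\log n$. Fix a partition with $\sum_ug(u)\ge c/\log n$. Observe that $|g(u)-g(v)|\le d(u,v)$ within a part, and $g(u),g(v)\le d(u,v)$ for nodes in different parts.

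For $\theta>0$ let $Z=\{u:|g(u)-\theta|\le4y_u\}$. For each part $Q$ let $A_Q=\{u\in Q\setminus Z:g(u)>\theta\}$. The nonempty sets $A_Q$ are islands, so
\begin{equation}\label{isl}
\psi\sum_Q|A_Q|\le|Z|+\frac{3k}2\sum_Q\esc(A_Q).
\end{equation}
Suppose $e=uv$ has $u\in A_Q$ and $v\notin A_Q\cup Z$. Then $v\notin Q$ or $g(v)\le\theta$. In both cases $g(u)$ and $g(v)$ are within $d(e)$ of $\theta$. Neither node is in $Z$, so $y_u,y_v<d(e)/4$, and (\ref{dual}) gives $d(e)\le2s_e$. For a given ordered pair $(u,v)$, this can therefore happen only when $g(u)-2s_e\le\theta<g(u)$.

Integrating (\ref{isl}) over $\theta>0$ now yields
$$\psi\Big(\sum_ug(u)-8\sum_uy_u\Big)\le8\sum_uy_u+6k\sum_er_es_e .$$
As $\psi\le1$, we conclude that $16\gamma^*\ge\psi\sum_ug(u)\ge c\psi/\log n$.\done

\subsection{Analysis of $\A$}

We prove Theorem~\ref{t:upper}. Let $W_j=2^{-j\eta}/B$, so that $w=\sum_jW_jw^{(j)}$. These weights add up to at most $(J+1)/B\le1$ at each node.

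Let $g\ge0$ have support of size at most $\min(2^j,n/2)$. Integrating over the level sets of $g^2$ and using Cauchy--Schwarz,
$$\gamma\|g\|_2^2\le\sum_{uv\in E}w^{(j)}_{uv}|g_u^2-g_v^2|\le\Big(\sum_ew^{(j)}_e(b_e\cdot g)^2\Big)^{1/2}\sqrt2\,\|g\|_2 .$$
Hence
\begin{equation}\label{fk}
g^TLg\ge\tfrac12W_j\gamma^2\|g\|_2^2 .
\end{equation}
Apply this with $j=J$ to the parts of a vector above and below its median. Since $2^J<n$, we get $\gap\ge\gamma^2/(2Bn^\eta)$.

Fix $u$. Let $q=P_t\one_u$ and $H(t)=\|q\|_2^2-1/n=P_{2t}(u,u)-1/n$. We claim that
\begin{equation}\label{nash}
q^TLq\ge\frac{\gamma^2}{32B}H^{1+\eta}.
\end{equation}
If $H<8/n$, this follows from the bound on the gap. Otherwise let $g=(q-H/4)_+$. Its support has size less than $4/H\le n/2$. Moreover $\|g\|_2^2\ge\|q\|_2^2-H/2\ge H/2$ and $q^TLq\ge g^TLg$. Now (\ref{nash}) follows from (\ref{fk}) with $4/H\le2^j<8/H$.

Put $\sigma=32B/(\eta\gamma^2)$ and $\lambda=1/(\sigma n^\eta)$, so that $\eta\,\gap\ge16\lambda$. Since $H'=-2q^TLq$, inequality (\ref{nash}) gives $(H^{-\eta})'\ge2/\sigma$. Therefore $h(t)^\eta\le(1+t/\sigma)^{-1}$. Using this at time $t/2$ together with (\ref{basic}),
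$$\zeta^2\le\int_0^\infty\frac{e^{-6\lambda t}}{1+t/(2\sigma)}\,dt\le3\sigma\log n .$$

Layer $j$ contributes at most $2^jW_j$ to each gain, and at most $W_j$ to the weight at each node. By convexity,
$$D\le(J+1)\sum_jW_j(2^jW_j)^\eta\le(J+1)^2B^{-1-\eta}.$$
Thus
$$D\zeta^2\le\frac{96(J+1)^2\log n}{\eta\gamma^2B^\eta}\le\frac1{32}$$
when $C_0$ is large, and Lemma~\ref{l:stable}(i) applies. Finally,
$$\log(n^\eta/\lambda)=O(\eta\log n+\Lambda/\eta)=O\big(\sqrt{\Lambda\log(n/\psi)}\big),$$
which proves the theorem.\done

\subsection{Vertex-transitive networks}

We prove Theorem~\ref{t:trans}. We may assume that the rates at each node add up to exactly $1$, since rescaling time in this way only strengthens the claim. Write $T=T_{rum}$. ``Invariant'' refers to the symmetries of the rates.

The rumor must cross every cut, so every cut has total rate at least $(\log2)/T$. In particular $T\ge\log2$. Sorting the coordinates of $x$ shows that $\sum_er_e(b_e\cdot x)^2\ge(\log2)\|x\|_2^2/(n^2T)$. Hence the gain $1/2$ gives $T_{av},T_{abs}=O(n^{5/2}T)$. This proves the theorem if $T>n^3$ or $n$ is bounded. So assume that $T\le n^3$ and $n$ is large.

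Give the edges independent exponential passage times with rates $r_e$. The set informed by time $t$ has the law of the ball of radius $t$ in the resulting metric. Let $N(t)\le e^t$ be its expected size. Define $t_j$ and $N_j=N(t_j)$ by
$$t_jN_j=2^{j-1},\qquad j\ge0 .$$
Then $t_0\ge1/3$, the $t_j$ increase, and $N_j\le N_{j+1}\le2N_j$. In this subsection let $J$ be the least integer with $2^J\ge4nT$, and let $\ell=\lceil\log n\rceil$. Then $J=O(\ell)$. Since $n/2\le N(t)\le n$ for $t\ge T$, we have $T\le t_J\le8T$.

We use the van den Berg--Kesten inequality \cite{bk,agh}: the probability that several decreasing events are witnessed on disjoint sets of edges is at most the product of their probabilities.

\begin{lemma}\label{l:hops}
Let $F$ be a set of edges with total rate at most $2^{-j}$ at each node. With probability at least $1-n^{-3}$, for all $t\ge t_j$, every self-avoiding path of passage time at most $t$ has at most $12\ell t/t_j$ edges in $F$.
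\end{lemma}

\pf Cut a path into its $F$-edges and the stretches between them. Call a piece long if its passage time exceeds $t_j$. A run is a sequence of consecutive $F$-edges of the path with no long piece among or between them. Sum over the endpoints of the $F$-edges and apply the van den Berg--Kesten inequality. The probability that some self-avoiding path has a run of $k=6\ell$ edges is at most
$$n(2^{-j}t_j)^kN_j^{k-1}\le n2^{-k}\le n^{-3}.$$
A path of passage time at most $t$ has at most $t/t_j$ long pieces. If it has no such run, it therefore has at most $k(t/t_j+1)$ edges in $F$.\done

Set
$$\eta=\sqrt{\frac{\log\log n}{\log n}},\qquad B=\ell^{12/\eta},\qquad W_j=\frac{2^{-j\eta}}{Bt_j^2},\qquad\tau_0=0,\qquad\tau_i=\frac{\ell^6}{W_i}\quad(i\ge1).$$
Let $\mathcal K$ be the compact convex set of sums $w=\sum_{j<J}w^{(j)}$ in which the layer $w^{(j)}$ is invariant, adds up to at most $W_j$ at each node, and satisfies $0\le w^{(j)}_e\le2^{j+1}W_jr_e$. For invariant weights, $h(t)=(\mathrm{tr}\,P_t-1)/n$.

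\begin{lemma}\label{l:spread}
For each $1\le i\le J$, some $w\in\mathcal K$ has $h(\tau_i)\le8/N_i$. For $i=J$, some $w\in\mathcal K$ has $h(\tau_J)\le n^{-2}$.
\end{lemma}

\pf Let $\tau=\tau_i$, and let $w^*$ minimize $h=h(\tau)$ over $\mathcal K$. We may assume $h>n^{-2}$. Using the kernel of $w^*$, define an invariant pseudometric by
$$\delta(u,v)^2=\frac{(\one_u-\one_v)^TP_\tau(\one_u-\one_v)}h=2-\frac{2(P_\tau(u,v)-1/n)}h .$$
Thus
\begin{equation}\label{ball}
\delta(u,v)\le1\quad\Longrightarrow\quad P_\tau(u,v)\ge1/n+h/2 .
\end{equation}
The derivative of $\mathrm{tr}\,P_\tau$ with respect to $w_e$ is $-\tau h\,\delta(e)^2$. By minimality, every $w\in\mathcal K$ satisfies
\begin{equation}\label{kkt}
\sum_ew_e\delta(e)^2\le\sum_ew^*_e\delta(e)^2=\frac{\mathrm{tr}(LP_\tau)}h\le\frac{2n\ell}\tau .
\end{equation}
For the last step, let $\lambda_2,\dots,\lambda_n$ be the eigenvalues of $L$ on vectors of sum zero. The numbers $\pi_k=e^{-\tau\lambda_k}/(nh)$ form a probability vector, and $\sum_k\pi_k\tau\lambda_k=-\sum_k\pi_k\log\pi_k-\log(nh)\le2\log n$.

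Let $F_0=E$, and for $j<i$ let $F_{j+1}=\{e:\delta(e)^2>4\ell/(\tau W_j)\}$. The rate $\rho$ of $F_{j+1}$ at a node is less than $2^{-j-1}$. Otherwise the weights $W_jr_e/\rho$ on $F_{j+1}$ would lie in $\mathcal K$, have total $nW_j/2$, and violate (\ref{kkt}).

With probability at least $1-Jn^{-3}$, the conclusion of Lemma~\ref{l:hops} holds for all $F_j$ with $j<i$. Call this event $\mathcal G$. An edge outside $F_i$ lies in $F_j\setminus F_{j+1}$ for some $j<i$, and then $\delta(e)\le2\ell^{-5/2}t_j/t_i$. So on $\mathcal G$, a self-avoiding path that has passage time at most $t_i$ and avoids $F_i$ has $\delta$-length at most $24J\ell^{-3/2}\le1$.

By (\ref{ball}), on $\mathcal G$ such paths lead from $u$ to at most $2/h$ nodes. By the van den Berg--Kesten inequality, the expected number of nodes reached from $u$ within time $t_i$ along a self-avoiding path that uses $F_i$ is at most $N_i\cdot2^{-i}t_i\cdot N_i=N_i/2$. Therefore $N_i\le2/h+N_i/2+Jn^{-2}$, and $h\le8/N_i$.

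Now let $i=J$. The probability that some edge of $F_J$ has passage time at most $T$ is at most $n2^{-J}T/2\le1/8$. With probability at least $1/2$, all nodes are within passage time $T\le t_J$ of $u$. So with positive probability $\mathcal G$ holds and all nodes are reached within time $t_J$ along paths that avoid $F_J$. Then (\ref{ball}) gives $P_\tau(u,v)>1/n$ for every $v$, which is impossible. Hence $h\le n^{-2}$ in this case.\done

Let $w$ be the sum of the $J$ minimizers, and use the gains $\alpha_e=w_e/r_e$. Its layer $w^{(j)}$ adds up to at most $JW_j$ at each node, so the total weight at a node is at most $9J^2/B\le1$. Also
\begin{equation}\label{gain}
w^{(j)}_e/r_e\le J2^{j+1}W_j\le12JN_j/B .
\end{equation}
Increasing the weights increases every eigenvalue of $L$, so $w$ satisfies all the bounds of Lemma~\ref{l:spread} at once. In particular $e^{-\tau_J\gap}\le nh(\tau_J)\le1/n$, and $\gap\ge1/\tau_J$. Take $\lambda=\eta/(3\tau_J)$. By (\ref{basic}), $e^{2\lambda t}h(t)^\eta$ is nonincreasing in $t$, so
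\begin{equation}\label{hbound}
e^{2\lambda t}h(t)^\eta\le16N_i^{-\eta}\qquad(t\ge\tau_i,\ 0\le i\le J).
\end{equation}

We need one more estimate. The entropy of $P_t\one_y$ grows from $0$ to $\log n$, and its derivative is
$$\sum_{uv\in E}w_{uv}\big(P_t(u,y)-P_t(v,y)\big)\big(\log P_t(u,y)-\log P_t(v,y)\big).$$
By Pinsker's inequality, the sum of this over $y$ is at least $\sum_ew_e\|P_tb_e\|_1^2$. Integrating,
\begin{equation}\label{entropy}
\frac1n\sum_ew_e\int_0^\infty m_e(t)^2\,dt\le2\log n .
\end{equation}

We now verify condition (ii) of Lemma~\ref{l:stable}. Split the integral defining $\zeta_e^2$ at $\tau_1,\dots,\tau_j$. By (\ref{hbound}),
$$\zeta_e^2\le64\sum_{k=1}^j\tau_kN_{k-1}^{-\eta}+16N_j^{-\eta}\int_0^\infty m_e(t)^2\,dt .$$
For $1\le k\le j$ we have $N_j/N_{k-1}\le2^{j-k+1}$ and $W_j\tau_k\le\ell^62^{-(j-k)\eta}$. With (\ref{entropy}), this gives
$$\frac{N_j^\eta}n\sum_ew^{(j)}_e\zeta_e^2\le64J^2\ell^6+32\ell .$$
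By convexity and (\ref{gain}), $r_e\alpha_e^p\le12J^2B^{-\eta}\sum_jN_j^\eta w^{(j)}_e$. Hence $\Theta=O(\ell^{11}B^{-\eta})=O(1/\ell)$, and Lemma~\ref{l:stable} applies for large $n$. Since $t_J\le8T$ and $2^J\le8n^4$,
$$\frac{n^\eta}\lambda=\frac{3n^\eta\ell^6B\,2^{J\eta}t_J^2}\eta\le T^2\exp\big(C\sqrt{\log n\,\log\log n}\big).$$
This completes the proof.\done

\section{Examples}\label{s:ex}

\subsubsection*{Spatial gossip}

Let $V$ be a cube in $\Z^d$ and $r_{uv}=c\|u-v\|_1^{-s}$, with $d<s\le2d$. Constants here depend on $d$ and $s$. Halving the cube shows that $\Phi=n^{-\Omega(1)}$. By Theorem~\ref{t:lower}(a), every memoryless rule with bounded mean square error, and in particular every convex one, has $T_{av}=n^{\Omega(1)}$.

We claim that $\psi\ge c/\log n$. Consider the islands whose size lies in $[k,2k)$. In the maximum norm, each ball of radius $\lceil(4k)^{1/d}\rceil$ contains between $\min(4k,n)$ and $Ck$ nodes. So each node of such an island has at least $k/3$ nodes outside its island within that radius. At most $Ck|Z|$ of these pairs end in $Z$. Each of the others contributes at least $ck^{-2}$ to an escape rate. Hence, over these islands,
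$$\sum_i|A_i|\le C\Big(|Z|+\sum_i|A_i|\,\esc(A_i)\Big).$$
Summing over $k=1,2,4,\dots$ proves the claim. By Theorem~\ref{t:upper}, $\A$ averages in time $\exp(O(\sqrt{\log n\log\log n}))$.

For $s=2d$ this is optimal for $T_{abs}$, up to the factor $\sqrt{\log\log n}$ in the exponent, even among rules with memory. Start from $\one_u$. Whatever the gains, a node holds $0$ until a rumor from $u$ reaches it. So the expected time for the rumor to reach a uniformly random node is at most $2T_{abs}$. Chatterjee and Dey \cite[Theorem 1.5]{cd} proved that on $\Z^d$ with rates $\|u-v\|_1^{-2d}$, the passage time from $0$ to $v$ is at least $\exp(c\sqrt{\log\|v\|_1})$ with probability tending to $1$ as $\|v\|_1\to\infty$. Restricting to a cube only increases passage times. Thus $T_{abs}\ge\exp(c\sqrt{\log n})$, although $1/\psi=O(\log n)$.

\subsubsection*{The cycle}

On the cycle with $r_e=1/2$ we have $T_{rum}=O(n)$. By Lemma~\ref{l:node}, a memoryless rule with finite $T_{abs}$ has $w_e\le2$. For $x_u=\cos(2\pi u/n)$ this gives
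$$\E\|X(t)\|_1\ge x^TP_tx\ge\|x\|_2^2-t\,x^TLx\ge\frac n2\Big(1-\frac{Ct}{n^2}\Big).$$
So $T_{abs}=\Omega(n^2)$, and the exponent $2$ in Theorem~\ref{t:trans} cannot be lowered.

\end{document}
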